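# A first-order proof of identifiability for additive noise models

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models are used to tell cause from effect because a distribution that fits such a model in one direction rarely fits one in the other. The theorem of Hoyer, Janzing, Mooij, Peters and Schölkopf makes this precise: if both directions fit, the log-density of the cause obeys a third-order differential equation and lies in a three-dimensional affine space. We give a short proof in which both conclusions are read off from one linear relation between first derivatives. Integrating the relation once gives the affine space, and differentiating it twice gives the equation. The same argument shows that the dimension bound holds for every nonconstant mechanism and needs only one continuous derivative.

## 1 Introduction

The joint distribution of two dependent variables can reveal which is the cause only if the possible mechanisms are restricted. Linearity with non-Gaussian noise is one such restriction [1]. Hoyer et al. [2] allowed the effect to be an arbitrary smooth function of the cause plus independent noise, and proved that the direction is then generically identifiable. Their theorem also underlies identifiability results for larger graphs [3].

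The proof in [2] forms a ratio of two second derivatives of the joint log-density, differentiates the ratio, and solves the resulting differential equation. Zhang and Hyvärinen [4] reach the same ratio in the wider post-nonlinear setting. Two further works are closest to ours, and we use an idea from each. Janzing and Steudel [5, Lemma 1] keep the slope of the reverse regression function at one point as an unknown constant, and integrate the second-order relation twice to describe a marginal by a few parameters. Xi, Dance, Orbanz and Bloem-Reddy [6, Theorem 4.1] characterize causal models by a first-order identity for the log-density, whose additive noise case is our starting point. They use it to recover the ratio equation of [2], and refer to [2] for the remaining steps [6, Appendix C.1].

In this note we show that the passage through the ratio can be omitted. When the first-order identity is written in terms of the score of the noise, it gives both assertions of the theorem directly. The proof uses only the chain rule, the product rule and one integration.

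Section 2 fixes the model, and Section 3 states the theorem and two corollaries. Section 4 compares the argument with earlier ones. The proofs are in the appendices.

## 2 Model definition

Let $x$ and $n$ be independent real random variables and let $y := f(x)+n$. The joint density of this *forward model* is

$$p(x,y)=p_n(y-f(x))\,p_x(x). \tag{1}$$

A *backward model* is a second representation of the same density,

$$p(x,y)=p_{\tilde n}(x-g(y))\,p_y(y). \tag{2}$$

We keep the standing assumptions of [2]: densities are strictly positive on $\mathbb R$, and functions and densities are three times differentiable. The corollaries will need less smoothness. We write

$$\nu:=\log p_n,\qquad \xi:=\log p_x,\qquad \tilde\nu:=\log p_{\tilde n},\qquad \eta:=\log p_y .$$

Where arguments are omitted, $\nu$ and its derivatives are evaluated at $y-f(x)$, while $\xi$, $f$ and their derivatives are evaluated at $x$.

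## 3 Identifiability

Fix a value of $y$ and regard the score of the noise,

$$u(x):=\nu'(y-f(x))=\partial_y\log p(x,y),$$

as a function of $x$. This function does not involve $p_x$. Under a backward model, changing $y$ can only shift the graph of $x\mapsto\log p(x,y)$ horizontally and vertically. Its rate of change $u$ is therefore a linear combination of its slope $\partial_x\log p=\xi'-f'u$ and the constant function. Unless $u$ is constant, we can solve for the slope and obtain

$$\xi'=(f'+a)\,u+b, \tag{3}$$

where $a$ and $b$ do not depend on $x$. Both parts of the theorem follow from this relation.

**Theorem 1 (Hoyer et al. [2])** *Let $p$ be given by (1).*

*(i) If $p$ has a backward model, then at every $(x,y)$ with $\nu''(y-f(x))f'(x)\neq0$,*

$$\xi'''=\xi''\left(-\frac{\nu'''f'}{\nu''}+\frac{f''}{f'}\right)-2\nu''f''f'+\nu'f'''+\frac{\nu'\nu'''f''f'}{\nu''}-\frac{\nu'(f'')^2}{f'}. \tag{4}$$

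*(ii) Fix $(f,\nu)$, and suppose that some $y$ satisfies $\nu''(y-f(x))f'(x)\ne0$ for almost all $x$. Then the log-densities $\xi$ for which $p$ has a backward model all lie in one three-dimensional affine space.*

As in the proof in [2], the affine space is a space of log-densities. Our proof exhibits it as the set of functions

$$\xi(x)=-\nu(y-f(x))+a\int_0^x u(t)\,dt+bx+c,\qquad a,b,c\in\mathbb R. \tag{5}$$

Very little of the hypothesis in (ii) is needed to reach (5), so the same proof gives a stronger statement.

**Corollary 1** *Assume only that the functions and the positive densities in (1) and (2) are continuously differentiable. For every fixed $(f,\nu)$ with $f$ nonconstant, there is a $y$ such that every $\xi$ admitting a backward model has the form (5).*

Since normalization determines $c$, the exceptional densities $p_x$ all belong to one two-parameter exponential family. The condition on $f$ cannot be dropped: for constant $f$ the variables are independent, and every $p_x$ admits a backward model.

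The dimension cannot be lowered either. For $f(x)=x$ and Gaussian noise, every Gaussian $p_x$ admits a backward model. These log-densities are $\alpha x^2+\beta x+\gamma$ with $\alpha<0$ and $\gamma=\beta^2/(4\alpha)+\frac12\log(-\alpha/\pi)$. Since $\gamma$ is not affine in $(\alpha,\beta)$, no plane contains them all.

Relation (3) also settles the case of Gaussian noise. With three derivatives, the next statement is due to Zhang and Hyvärinen [4, Lemma 6]. It contains Corollary 1 of [2].

**Corollary 2** *Under the assumptions of Corollary 1, if the noise $n$ is Gaussian and a backward model exists, then $f$ is affine and $p_x$ is Gaussian.*

## 4 Comparison with earlier proofs

The earlier arguments all pass through a form of the second-order relation

$$\frac{\xi''+\nu''(f')^2-\nu'f''}{\nu''f'}=\frac1{g'(y)}. \tag{6}$$

The shortest complete proof we can assemble from the literature takes the derivation of (4) from [2], the observation that $g'(y)\ne0$ from [4], and the double integration from [5]. The table compares it with the original proof and with ours.

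| | Original proof [2] | Combination of [2, 4, 5] | Appendix A |
|---|---|---|---|
| Derivatives computed from the backward model | second order | second order | first order |
| Route to (4) | quotient rule on (6), then rearranging seven terms | the same | product rule on (3), then one substitution |
| Route to the dimension bound | solving (4) and continuing across its singular points | two integrations | one integration |
| Derivatives used for the bound | three | two | one |

The main saving in computation comes from keeping $u$ unexpanded until the last line. The bracket in (4) is just $u''/u'$, and the last two terms of (4) are $-\nu'f''$ times that same bracket.

Avoiding the solution of (4) also removes a gap. The proof in [2] asserts that, at a fixed $y$ as in (ii), the solutions of (4) form a three-dimensional space. This can fail when $\nu''f'$ has zeros.

For an example, take standard Gaussian noise and $f(x)=x-\sin x$, so that $\nu''f'$ vanishes exactly on $2\pi\mathbb Z$. For each integer $k$, choose $h_k$ with $h_k''=f'$ on $[2\pi k,2\pi(k+1)]$ and $h_k''=0$ elsewhere. Since $f'$ and $f''$ vanish at the endpoints, $h_k$ has three continuous derivatives. Off $2\pi\mathbb Z$ it solves the homogeneous part of (4), which here is $h'''=h''f''/f'$. The functions (5) solve (4) at the fixed $y$, by the calculation in Appendix A, and any finite linear combination of the $h_k$ may be added to them. The $h_k$ are linearly independent, so the solution space is infinite-dimensional.

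The theorem itself is unaffected. Equation (4) loses the information that the constant $a$ is the same on both sides of a singular point. Relation (3) keeps this information, as does the double integration in [5].

## 5 Conclusions

A backward model forces the two partial derivatives of $\log p$ to be affinely dependent along each line of constant $y$. We have derived the full identifiability theorem of [2] from this fact in a few lines. The affine space is the integral of the dependence, and the third-order equation is what remains after its two coefficients are eliminated.

## A Proof of Theorem 1

Suppose that $p$ has a backward model. Fix a $y$ for which $u(x)=\nu'(y-f(x))$ is not constant. Since $u'=-\nu''f'$, this covers every $y$ that occurs in (i) or (ii). By (1) and (2),

$$\nu(y-f(x))+\xi(x)=\tilde\nu(x-g(y))+\eta(y)$$

holds on $\mathbb R^2$. Its partial derivatives in $x$ and in $y$, at the fixed $y$, are

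$$\xi'-f'u=\tilde\nu'(x-g(y)),\qquad u=-g'(y)\,\tilde\nu'(x-g(y))+\eta'(y).$$

As $u$ is not constant, the second equation forces $g'(y)\ne0$. It therefore gives $\tilde\nu'(x-g(y))=au+b$ with $a:=-1/g'(y)$ and $b:=\eta'(y)/g'(y)$. The first equation now becomes (3):

$$\xi'=(f'+a)u+b\qquad\text{for all }x.$$

*Part (i).* Differentiate (3) twice:

$$\xi''=(f'+a)u'+f''u,\qquad \xi'''=(f'+a)u''+2f''u'+f'''u.$$

Where $u'\neq0$, eliminating $f'+a$ gives

$$\xi'''=(\xi''-f''u)\,\frac{u''}{u'}+2f''u'+f'''u.$$

This is (4), because $u=\nu'$, $\;u'=-\nu''f'$ and $\;u''/u'=-\nu'''f'/\nu''+f''/f'$.

*Part (ii).* Since $f'u$ is the derivative of $x\mapsto-\nu(y-f(x))$, integrating (3) gives (5). Apart from $a,b,c$, everything on the right of (5) is determined by $f$, $\nu$ and the fixed $y$. The functions $\int_0^xu$, $x$ and $1$ are linearly independent because $u$ is not constant. Hence (5) describes a three-dimensional affine space. $\square$

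## B Proof of Corollary 1

The derivation of (3) and (5) used only continuous first derivatives and a $y$ for which $u$ is not constant. Whether $y$ has this property depends on $(f,\nu)$ alone, so it suffices to show that such a $y$ exists.

Being continuous and nonconstant, $f$ has a nonempty open interval $I$ in its range. If $u$ were constant for every $y$, then $\nu'$ would be constant on every interval $y-I$, and hence on $\mathbb R$. Then $\nu$ would be affine and $p_n=e^\nu$ would not be integrable. $\square$

## C Proof of Corollary 2

Absorb the mean of the noise into $f$ and let $\sigma^2$ be its variance. Then $u=(f-y)/\sigma^2$ is nonconstant for every $y$, and (3) reads

$$\sigma^2\xi'=(f'+a_y)(f-y)+\sigma^2b_y .$$

Subtracting the cases $y=0$ and $y=1$ gives $f'=\alpha f+\beta$ for some constants $\alpha,\beta$.

If $\alpha\ne0$, then $f(x)=Ae^{\alpha x}+B$ with $A\neq0$. By (5),

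$$\xi(x)=\frac{A^2}{2\sigma^2}e^{2\alpha x}+O(e^{\alpha x})\longrightarrow+\infty\qquad\text{as }\alpha x\to+\infty,$$

which contradicts the integrability of $e^\xi$. So $\alpha=0$ and $f$ is affine. By (5), $\xi$ is then a polynomial of degree at most two, and the density $e^\xi$ must be Gaussian. $\square$
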